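# On Lower Iteration Complexity Bounds for Saddle Point Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order methods for a smooth, strongly convex and strongly concave problem $\min_x\max_yF(x,y)$ in which the dimension $n$ of $x$ and $y$ is fixed in advance. The lower bound of Zhang, Hong and Zhang, and its recent sharp form $\Theta(K\ln\frac1\epsilon)$, rely on instances whose dimension grows with the number of iterations. We remove this requirement. Let $\gamma=\sqrt{L_xL_y/(\mu_x\mu_y)}$, and let $\epsilon$ be at most polynomially small in the parameters. We show that the deterministic complexity is
$$\Theta\Big(\min\Big\{K\ln\tfrac1\epsilon,\ \ n+\sqrt{n\gamma}\,\ln\tfrac1\epsilon\Big\}\Big)$$
whenever this minimum is at most $\frac{n}{\ln n}\ln\frac1\epsilon$. Otherwise it is of order $n\ln\frac1\epsilon$, up to a factor $\ln n$. The second term does not involve the coupling constant $L_{xy}$, and a new quasi-Newton method attains it. The lower bound also holds for randomized algorithms, with $K$ replaced by the coefficient of Zhang, Hong and Zhang.

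## 1 Introduction

This paper concerns the number of gradient evaluations needed to solve
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^n}F(x,y)$$
when $n$ is one of the given parameters.

**Definition 1.1 (Problem class $\mathcal F_n(L_x,L_y,L_{xy},\mu_x,\mu_y)$).** The function $F$ is continuously differentiable, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. The map $\nabla_xF$ is $L_x$-Lipschitz in $x$ and $L_{xy}$-Lipschitz in $y$. The map $\nabla_yF$ is $L_y$-Lipschitz in $y$ and $L_{xy}$-Lipschitz in $x$.

Throughout, we write
$$\kappa_x=\frac{L_x}{\mu_x},\qquad \kappa_y=\frac{L_y}{\mu_y},\qquad \kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}},\qquad \gamma=\sqrt{\kappa_x\kappa_y},\qquad \ell=\ln\frac1\epsilon,$$
$$K_0=\sqrt{\kappa_x+\kappa_y+\kappa_{xy}^2},\qquad K=\sqrt{K_0^2+\gamma\kappa_{xy}},\qquad \chi=\kappa_x+\kappa_y+\kappa_{xy}.$$

Zhang, Hong and Zhang [15, Theorems 4.5 and 4.7] proved the lower bound $\Omega(K_0\ell)$ for deterministic algorithms. To defeat $k$ iterations, their instance needs $n\ge 2k$. For a given $n$ it therefore cannot certify more than $O(n)$ iterations, however small $\epsilon$ is.

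For $\kappa_x,\kappa_y\ge16$, $\kappa_{xy}\ge1$, $n\ge n_0$ and $\ell\ge C\ln(n\chi)$, with absolute constants $n_0$ and $C$, we prove the lower bound
$$\Omega\Big(\min\Big\{K\ell,\ \ n+\sqrt{n\gamma}\,\ell,\ \ \frac{n}{\ln n}\,\ell\Big\}\Big)\tag{1}$$
for deterministic algorithms. For randomized algorithms we prove (1) with $K_0$ in place of $K$. The bound (1) is tight up to a constant when one of its first two terms attains the minimum, and up to a factor $\ln n$ otherwise.

The middle term describes a regime that neither dimension-free methods nor cutting planes capture. For example, let $\kappa_x=\kappa_y=16$, $\kappa_{xy}=n$ and $\ell=\sqrt n$. Both kinds of methods guarantee $O(n^{3/2})$ iterations, while the true complexity is $\Theta(n)$.

The dimension-free theory is now complete. Upper bounds were developed by Lin, Jin and Jordan [7], Wang and Li [13], and Kovalev and Gasnikov [5]. Podlipnova et al. [11] recently showed that the worst case over all dimensions is $\Theta(K\ell)$, for deterministic and for randomized methods. This is the closest result to ours. We use it for the term $\gamma\kappa_{xy}$ in the deterministic lower bound and for the upper bound $O(K\ell)$. The rest of our analysis is independent of it.

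For smooth strongly convex minimization, bounds in fixed dimension go back to Nemirovsky and Yudin [10, Chapter 7], whose bound also loses a logarithm of the dimension. Placing a new hard instance near the solution of the previous one is a classical idea from that theory. For saddle functions the replacement must preserve convexity, concavity and three Lipschitz constants, and the cost of doing so produces the term $\sqrt{n\gamma}$.

Randomized lower bounds for quadratic problems were obtained by Braverman et al. [1]. The factor $\ell$ was obtained by Dereziński, Epperly and Meyer [2] and by Shamir [12], in dimension at least quadratic in the number of queries. Our construction needs this factor in linear dimension, which Lemma 3.1 provides. Conditioning a Haar matrix on past queries is also used in [2].

Our algorithm combines several known devices:

- the accelerated proximal scheme of [8], arranged in two loops as in [5];
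- anchored extragradient steps [6, 14];
- a Jacobian estimate corrected after rejected steps, as in Jiang and Mokhtari [4].

The superlinear rate in [4] assumes a Lipschitz Jacobian. We make no such assumption and use Zygmund's second-difference argument [16] instead.

**Organization.** Section 2 defines the algorithm classes. Section 3 proves a lower bound that covers the first $O(n)$ iterations, and Section 4 extends it to (1). Section 5 gives the matching upper bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2 The first-order algorithm classes

The letters $c,C,n_0$ denote positive absolute constants that may change between statements. In hypotheses, $C$ and $n_0$ are taken sufficiently large.

### 2.1 Distance, residual, and the duality gap

Write $z=(x,y)$, let $z^*$ be the saddle point, and set
$$G=(\nabla_xF,-\nabla_yF),\qquad \|z\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2.$$
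Rescaling $x$ and $y$ separately changes neither the condition numbers nor the $\mu$-norm of the error. We may therefore assume either $\mu_x=\mu_y=1$ or $L_x=L_y=1$. We may also exchange the two players. The class is invariant under translations and under $F\mapsto r^2F(\cdot/r)$.

If $\mu_x=\mu_y=1$, then $G$ is $1$-strongly monotone and $\chi$-Lipschitz, so
$$\|z-z^*\|\le\|G(z)\|\le\chi\|z-z^*\|.\tag{2}$$
The duality gap at $z$ lies between $\frac12\|z-z^*\|^2$ and $\frac12\|G(z)\|^2$. Hence, for $\ell\ge C\ln\chi$, all our bounds also hold for the duality gap.

### 2.2 Deterministic and randomized algorithms

**Definition 2.1.** In each iteration an algorithm calls the oracle $z\mapsto(F(z),\nabla F(z))$ at a point that depends arbitrarily on the earlier answers. Let $N^{\rm det}$ be the least number of calls with which a deterministic algorithm returns $\hat z$ satisfying $\|\hat z-z^*\|_\mu\le\epsilon$ for every $F\in\mathcal F_n$ with $\|z^*\|_\mu\le1$. Define $N^{\rm rand}$ in the same way for randomized algorithms that succeed with probability at least $2/3$.

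No linear span assumption is made, and only oracle calls are counted. We quote the following result.

**Theorem 2.2 ([11, Theorem 2.4]).** Suppose $\max\{\kappa_x,\kappa_y,\kappa_{xy}\}\ge4$ and $0<\epsilon\le\frac12$. The least number of gradient calls with which a deterministic algorithm guarantees $\|\hat z-z^*\|_\mu\le\epsilon\|z^*\|_\mu$ on the class, in all dimensions, is $\Theta(K\ell)$. The lower bound remains valid when function values are also returned.

## 3 Lower bound for the first $O(n)$ iterations

In this section $\mu_x=\mu_y=1$ and $\kappa_x\ge\kappa_y\ge4$.

### 3.1 The worst-case instance

Let $d=\lfloor n/2\rfloor$ and identify $\mathbb R^{2d}$ with $\mathbb C^d$. If $n$ is odd, the remaining coordinates contribute $\frac12x_n^2-\frac12y_n^2$. Let $U$ be a Haar distributed unitary matrix, let $A=I-U$, and let $b$ be a fixed unit vector. With $\mathsf H$ denoting the conjugate transpose, define
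$$F(x,y)=\frac12\|x\|^2+\frac{\kappa_x-1}8\|Ax\|^2+\frac{\kappa_{xy}}2\operatorname{Re}(y^{\mathsf H}Ax)-\frac12\|y\|^2-\operatorname{Re}(b^{\mathsf H}x).\tag{3}$$
Since $\|A\|\le2$, this function belongs to $\mathcal F_n$. By (2), $\|z^*\|\le1$. One oracle call can be computed from one product with $U$ and one with $U^{\mathsf H}$.

Eliminating $y$ gives $(I+\sigma A^{\mathsf H}A)x^*=b$, where $\sigma=(\kappa_x-1+\kappa_{xy}^2)/4=\Theta(K_0^2)$. Define $\lambda\in(0,1)$ by $\lambda/(1-\lambda)^2=\sigma$. Then
$$I+\sigma A^{\mathsf H}A=\frac{(I-\lambda U)(I-\lambda U^{\mathsf H})}{(1-\lambda)^2},\qquad \ln\frac1\lambda\le\frac1{\sqrt\sigma},\qquad \frac1{1-\lambda}\le1+\sqrt\sigma.\tag{4}$$

### 3.2 Lower bounding the distance to the solution

**Lemma 3.1.** Suppose an algorithm makes $k\le d/2-1$ adaptively chosen products with $U$ or $U^{\mathsf H}$, the last of which is $Uu$. Then, with probability at least $1/2$,
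$$\|b-(I-\lambda U)u\|\ge\tfrac18(1-\lambda)^2\lambda^{4k}.$$

The proof is in Appendix A. The lemma yields the first part of the next theorem.

**Theorem 3.2.** Let $n\ge n_0$, $\kappa_x,\kappa_y\ge4$ and $\ell\ge C\ln\chi$.

(a) On the random instance (3), every randomized algorithm with at most $c\min\{n,K_0\ell\}$ calls has $\|\hat z-z^*\|_\mu>\epsilon$ with probability at least $1/2$.

(b) $N^{\rm det}>c\min\{n,K\ell\}$.

*Proof.* (a) Suppose the algorithm makes $N\le n/10$ calls and returns $(\hat x,\hat y)$. Two more products compute $u=(1-\lambda)^{-2}(I-\lambda U^{\mathsf H})\hat x$ and $Uu$. The total is $k=2N+2\le d/2-1$. By (4),
$$\|b-(I-\lambda U)u\|\le(1+4\sigma)\|\hat x-x^*\|.$$
Lemma 3.1 and (4) show that $\ln(1/\|\hat x-x^*\|)\le C(\ln\chi+N/K_0)$ with probability at least $1/2$. This proves (a).

(b) We use the orthogonal invariance technique of [9]. Suppose an algorithm succeeds in dimension $n$ with $N\le n/2-1$ calls. We turn it into an algorithm for an instance $F$ of any dimension. After appending quadratic coordinates, we may assume that both blocks of $F$ have dimension at least $n$.

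Maintain linear isometries $X,Y$ from subspaces of $\mathbb R^n$ into the two spaces on which $F$ is defined. When the algorithm queries $(x,y)$, do the following:

1. Extend $X,Y$ so that their domains contain $x,y$, and call the oracle at $(Xx,Yy)$.
2. Extend them so that their ranges contain the two partial gradients.
3. Return the function value and the preimages of these gradients.

Map the output in the same way as a query. For the analysis, extend $X,Y$ once more so that their ranges contain $x^*,y^*$. At most $2N+2\le n$ dimensions have been used, so $X,Y$ can be completed to isometries defined on $\mathbb R^n$.

The function $F(X\cdot,Y\cdot)$ belongs to $\mathcal F_n$, agrees with every answer, and has saddle point $(X^\top x^*,Y^\top y^*)$. The simulation therefore has error at most $\epsilon$ whenever $\|z^*\|\le1$.

By (2), one initial call gives a bound $\|G(0)\|\in[\|z^*\|,\chi\|z^*\|]$. Rescaling by this number, we obtain relative error $\chi\epsilon$ with $N+1$ calls in every dimension. Theorem 2.2 gives $N+1\ge cK\ln(1/(\chi\epsilon))$, which proves (b). ∎

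## 4 Lower bound for arbitrarily many iterations

### 4.1 The worst-case instance

Assume for now that
$$16\le\kappa_x,\kappa_y\le n^2,\qquad 1\le\kappa_{xy}\le\sqrt{n\gamma}.\tag{5}$$
Rescale so that $L_x=L_y=1$, and write $\beta=L_{xy}=\kappa_{xy}/\gamma$. Then $\mu_x,\mu_y,\beta\ge n^{-2}$ and $\|z\|/n\le\|z\|_\mu\le\|z\|$. Let
$$\mathcal F=\mathcal F_n(1,1,\beta,\mu_x,\mu_y),\qquad \mathcal F'=\mathcal F_n(\tfrac12,\tfrac12,\tfrac\beta2,2\mu_x,2\mu_y),$$
$$T=C_1(\ln n+\beta),\qquad \rho=e^{-T},$$
where $C_1$ is a sufficiently large absolute constant. The next lemma changes one member of $\mathcal F'$ into another across a spherical shell. It is proved in Appendix B.

**Lemma 4.1 (Gluing).** Let $E_0,E_1\in\mathcal F'$ vanish at the origin and have saddle points of norm at most $\rho^9$. There is $F\in\mathcal F$ such that $F=E_0$ for $\|z\|\ge1$ and $F=E_1$ for $\|z\|\le\rho^9$. Given $E_0$, the oracle of $F$ at $(x,y)$ can be computed from the oracle of $E_1$ at $(x,y)$, $(x,0)$ and $(0,y)$.

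Call $E\in\mathcal F'$ a *piece* if $E(0)=0$ and its saddle point satisfies $\|z^*(E)\|\le\rho^{10}$. Given pieces $E^1,\dots,E^J$, we construct functions $F^0,\dots,F^J\in\mathcal F$ and nested open balls $B_j$ with centers $c_j$ and radii $r_j=\rho^{13j}$. The point $c_j$ will be the saddle point of $F^j$, and on $B_j$ the function $F^j$ will coincide with a member $\tilde E_j$ of $\mathcal F'$.

Start with $c_0=0$ and $F^0=\frac14\|x\|^2-\frac14\|y\|^2$. Given $F^j$, apply Lemma 4.1 to
$$E_0(z)=r_j^{-2}\big(\tilde E_j(c_j+r_jz)-\tilde E_j(c_j)\big),\qquad E_1=E^{j+1}.$$
Undo this change of variables, and let $F^{j+1}$ equal the resulting function on $B_j$ and $F^j$ elsewhere. Membership in $\mathcal F$ is a local property, so $F^{j+1}\in\mathcal F$.

Put $c_{j+1}=c_j+r_jz^*(E^{j+1})$. Since $\rho^{10}+\rho^{13}<\rho^9$, on $B_{j+1}$ the function $F^{j+1}$ is a translated and rescaled copy of $E^{j+1}$, up to a constant. This completes the induction. Note that $F^J$ and $F^j$ give the same oracle answers outside $B_j$.

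### 4.2 Lower bounding the number of iterations

Let $\bar K=K$ for deterministic algorithms and $\bar K=K_0$ for randomized ones.

**Lemma 4.2.** Under (5), with $n\ge n_0$, there is an integer $N_1\ge\max\{4,\,c\min\{n,\bar KT\}\}$ with the following property. Consider algorithms that choose $N_1$ points $(x,y)$ in turn, each time receiving the oracle of a piece $E$ at $(x,y)$, $(x,0)$ and $(0,y)$.

- For every deterministic algorithm, there is a piece for which all chosen points have distance at least $\rho^{13}$ from $z^*(E)$.
- There is a distribution on pieces under which the same event has probability at least $1/2$ for every randomized algorithm.

*Proof.* The condition numbers of $\mathcal F'$ are one quarter of those of $\mathcal F$. Apply Theorem 3.2 to $\mathcal F'$ with $\epsilon=\rho$. Shrink its instances by the factor $\rho^{11}$ and subtract their values at the origin, which costs one call. The results are pieces, because $n\rho^{11}\le\rho^{10}$. With $3N_1+1$ calls, the Euclidean error then exceeds $\rho^{12}$, in the respective deterministic or randomized sense.

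Suppose a chosen point is within $\rho^{13}$ of $z^*(E)$. The gradient field of a piece is $n^{-2}$-strongly monotone and $(1+\beta)$-Lipschitz. The chosen point with the smallest gradient norm is therefore within $(1+\beta)n^2\rho^{13}\le\rho^{12}$ of $z^*(E)$. Returning this point proves the claim. ∎

We can now state the main result.

**Theorem 4.3.** Let $n\ge n_0$, $\kappa_x,\kappa_y\ge16$, $\kappa_{xy}\ge1$ and $\ell\ge C\ln(n\chi)$. Then
$$N^{\rm det}\ge c\min\Big\{K\ell,\ n+\sqrt{n\gamma}\,\ell,\ \frac{n\ell}{\ln n}\Big\},\qquad N^{\rm rand}\ge c\min\Big\{K_0\ell,\ n+\sqrt{n\gamma}\,\ell,\ \frac{n\ell}{\ln n}\Big\}.$$

*Proof.* Consider an algorithm that succeeds with $N$ calls. First assume (5). We claim that
$$N\ge c\,\ell\min\{n/T,\bar K\}.\tag{6}$$
If $\ell<14T$, this follows from Theorem 3.2. Otherwise put $J=\lfloor\ell/(14T)\rfloor$ and run the algorithm on $F^J$. Its saddle point lies in $B_0$, so this instance is admissible. Since $r_J/n>\epsilon$, a successful output lies in $B_J$.

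Regard the output as query $N+1$. Let $t_j$ be the index of the first query in $B_j$, with $t_j=\infty$ if there is none. The run up to the choice of query $t_j$ is the same as on $F^j$. It is thus determined by the random seed and by $E^1,\dots,E^j$.

Fix these data and continue the run on $F^{j+1}$. By Lemma 4.1, the continuation is an algorithm for $E^{j+1}$ of the kind considered in Lemma 4.2. It agrees with the actual run until a query falls in $B_{j+1}$.

In the deterministic case, choose the pieces successively by Lemma 4.2. Then $t_{j+1}\ge t_j+N_1$ for every $j$, so $t_J\ge JN_1$.

In the randomized case, draw the pieces independently. Given the seed and $E^1,\dots,E^j$, the event $t_{j+1}\ge t_j+N_1$ has probability at least $1/2$. The number of these events that occur therefore dominates a binomial variable with parameters $J$ and $1/2$. Hence $t_J\ge JN_1/2$ with probability at least $1/2$.

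Success requires $t_J\le N+1$ and has probability at least $2/3$. In both cases we conclude that $N+1\ge JN_1/2$, which gives (6).

By (5), $n/\beta=n\gamma/\kappa_{xy}\ge\sqrt{n\gamma}$. So (6) implies
$$N\ge c\,\ell\min\{\bar K,\sqrt{n\gamma},n/\ln n\}.\tag{7}$$

To remove (5), first lower the Lipschitz constants so that $\kappa_x$ and $\kappa_y$ are truncated at $n^2$. Then truncate $\kappa_{xy}$ at the new value of $\sqrt{n\gamma}$. This only shrinks the class. If $\kappa_x$ or $\kappa_y$ was truncated, the new $\bar K$ and $\sqrt{n\gamma}$ are both at least $n$. If only $\kappa_{xy}$ was truncated, the new $\bar K$ is at least $\sqrt{n\gamma}$. Hence (7) holds for the original parameters.

Adding (7) to the bound $N\ge c\min\{n,\bar K\ell\}$ of Theorem 3.2 completes the proof. ∎

Some lower bound on $\kappa_x,\kappa_y$ is necessary. If both equal $1$, then $F$ is quadratic and $O(n)$ calls determine it.

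## 5 Tightness of the bound

### 5.1 An upper bound independent of the coupling constant

Bounds on the diagonal blocks force the coupling to be nearly bilinear across a wide range of scales, however large $L_{xy}$ is.

**Lemma 5.1.** Let $F\in\mathcal F_n$ with $L_x=L_y=1$, and let $0<\tau\le R$. Put $\Lambda=4\log_2(nR/\tau)+27$. There is a skew-symmetric matrix $S$ such that
$$\|G(z)-G(z')-S(z-z')\|\le\Lambda\|z-z'\|+\tau\qquad\text{whenever }\|z\|,\|z'\|\le R.$$

Our method spends $O(n)$ calls learning $S$ and uses the estimate while the distance to the solution decreases by a factor $e^{T}$.

**Lemma 5.2.** Let $F\in\mathcal F_n$ with $L_x=L_y=1$ and $\|z^*\|\le1$. For any $T\ge C\ln(2n\gamma)$, a deterministic algorithm finds $\hat z$ with $\|\hat z-z^*\|\le e^{-T}$ using $O(n+\gamma T^2)$ gradient calls. It does not use $L_{xy}$.

These lemmas are proved in Appendices C and D.

**Theorem 5.3.** For all admissible parameters and $0<\epsilon\le\frac12$,
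$$N^{\rm det}\le C\Big(n+\big(\sqrt{n\gamma}+\gamma\ln(2n\gamma)\big)\ln\frac{2n\gamma}\epsilon\Big),\tag{8}$$
and also $N^{\rm det}\le Cn\ln(\chi/\epsilon)$.

*Proof.* Rescale so that $L_x=L_y=1$. Then $\|z\|/\gamma\le\|z\|_\mu\le\|z\|$. Apply Lemma 5.2 a total of $\lceil\ln(\gamma/\epsilon)/T\rceil$ times, translating and rescaling after each application. The choice $T=\max\{\sqrt{n/\gamma},\,C\ln(2n\gamma)\}$ gives (8).

The second bound is the classical center of gravity method. Normalize $\mu_x=\mu_y=1$ and start from the ball of radius $2$. At each step, query the centroid $z_t$ and retain the half-space $\langle G(z_t),z-z_t\rangle\le0$. Each cut multiplies the volume by at most $1-1/e$ [3]. Moreover,
$$\langle G(z_t),z-z_t\rangle\le\|z_t-z^*\|\big(\chi\|z-z^*\|-\|z_t-z^*\|\big).$$
So the ball of radius $\epsilon/\chi^2$ about $z^*$ survives as long as every query is farther than $\epsilon/\chi$ from $z^*$. Comparing volumes, some query is within $\epsilon/\chi$ after $O(n\ln(\chi/\epsilon))$ steps. By (2), the query with the smallest $\|G\|$ then has error at most $\epsilon$. ∎

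### 5.2 Comparison with the lower bound

**Corollary 5.4.** Under the hypotheses of Theorem 4.3, let $M=\min\{K\ell,\ n+\sqrt{n\gamma}\,\ell\}$.

- If $M\le n\ell/\ln n$, then $N^{\rm det}=\Theta(M)$.
- Otherwise, $c\,n\ell/\ln n\le N^{\rm det}\le Cn\ell$.

If $K=O(K_0)$, and in particular if $L_{xy}^2\ge L_xL_y$, the same statements hold for $N^{\rm rand}$.

*Proof.* The lower bounds are Theorem 4.3. Theorems 2.2 and 5.3 give the upper bounds $O(K\ell)$ and $O(n\ell)$. If $n+\sqrt{n\gamma}\,\ell\le n\ell/\ln n$, then $\gamma\le n/\ln^2n$. In that case $\gamma\ln(2n\gamma)\le3\sqrt{n\gamma}$, and (8) is $O(n+\sqrt{n\gamma}\,\ell)$. ∎

Three parameter regimes illustrate the result.

**Case 1: $K\le\min\{\sqrt{n\gamma},\,n/\ln n\}$.** The deterministic complexity is $\Theta(K\ell)$. Thus a single dimension of order $K\ln K+K^2/\gamma$ realizes the dimension-free bound for all small $\epsilon$.

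**Case 2: $\gamma\le n/\ln^2n$ and $\kappa_{xy}\ge\sqrt{n\gamma}$.** Both complexities are $\Theta(\min\{\kappa_{xy}\ell,\ n+\sqrt{n\gamma}\,\ell\})$. As $\epsilon\to0$, each additional digit of accuracy costs $\Theta(\sqrt{n\gamma})$ calls, whatever the value of $L_{xy}$.

**Case 3: $\min\{K,\sqrt{n\gamma}\}>n/\ln n$.** The center of gravity method is optimal among deterministic algorithms up to a factor $\ln n$.

## 6 Conclusion

We have removed the large-dimension hypothesis from the lower bound for strongly convex and strongly concave saddle point problems. The resulting bound contains a new term $n+\sqrt{n\gamma}\,\ell$, and a quasi-Newton method shows that this term is sharp.

Two gaps remain. In the cutting-plane regime, our bounds differ by a factor $\ln n$. When $K\gg K_0$, our lower bound with coefficient $K$ covers only deterministic algorithms. We have also not treated blocks of very different dimensions, or accuracies with $\ell<C\ln(n\chi)$.

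## A Proof of Lemma 3.1

Condition on the algorithm's seed. We may assume that each product reveals exactly one new direction. After $j$ products, $U$ is known on a $j$-dimensional subspace. Let $V_j$ be its orthogonal complement, let $P_j$ be the orthogonal projection onto $V_j$, and put $W_j=UV_j$. These objects are determined by the answers.

By invariance of Haar measure, the restriction $U:V_j\to W_j$ is conditionally Haar distributed. The next product therefore reveals a pair of unit vectors $v\in V_j$ and $g=Uv\in W_j$. One of them is chosen by the algorithm, and the other is conditionally uniform on its sphere.

Define
$$C_j=U(I-P_j),\qquad R_j=(I-\lambda C_j)^{-1},\qquad r_j=P_jR_jb,\qquad \Theta_j=P_jR_j|_{W_j}:W_j\to V_j.$$
The map $\Theta_j$ is a contraction. Indeed, if $w\in W_j$ and $a=R_jw$, then $a=w+\lambda C_ja$ is an orthogonal sum, so
$$\|P_ja\|^2=\|w\|^2-(1-\lambda^2)\|(I-P_j)a\|^2.$$

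Drop the index $j$ and use primes for step $j+1$. Put $m=d-j$ and $\xi=\lambda\Theta g$, so that $|v^{\mathsf H}\xi|<1$. Since $C'=C+gv^{\mathsf H}$, the Sherman–Morrison formula gives
$$P'R'=P'\Big(I+\frac{\xi v^{\mathsf H}}{1-v^{\mathsf H}\xi}\Big)PR.\tag{9}$$

We will average over the phase of the random vector, using Jensen's formula
$$\mathbb E\ln|a+\omega a'|=\ln\max\{|a|,|a'|\}$$
for $\omega$ uniform on the unit circle. In particular, $\ln|1-v^{\mathsf H}\xi|$ has conditional mean zero.

**The determinant.** Take orthonormal bases of $W$ and $V$ beginning with $g$ and $v$. The corner entry of $\Theta-\lambda^{-1}vg^{\mathsf H}$ is $-(1-v^{\mathsf H}\xi)/\lambda$. By (9), the Schur complement of this entry is $\Theta'$. Hence, for invertible $\Theta$,
$$|\det\Theta'|=|\det\Theta|\,\frac{|\lambda-g^{\mathsf H}\Theta^{-1}v|}{|1-v^{\mathsf H}\xi|}.$$
Since $\Theta_0=I$, phase averaging and induction show that every $\Theta_j$ is almost surely invertible and that
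$$\mathbb E\ln|\det\Theta_j|\ge j\ln\lambda.\tag{10}$$

**The residual.** We show that, conditionally on the past,
$$\mathbb E\ln\frac{\|r'\|}{\|r\|}\ge\ln\lambda+\frac{\ln|\det\Theta|-1}{m-2}.\tag{11}$$
By induction $r\ne0$ almost surely, and we normalize $\|r\|=1$. Equation (9) gives
$$(1-v^{\mathsf H}\xi)\,r'=P'r+\zeta,\qquad \zeta=(v^{\mathsf H}r)\xi-(v^{\mathsf H}\xi)r.$$

Suppose first that $v$ is random. Then $|1-v^{\mathsf H}\xi|\,\|r'\|\ge\big|\,\|P'r\|^2+r^{\mathsf H}\zeta\,\big|$, and $\zeta$ is conjugate-linear in $v$. Phase averaging gives
$$\mathbb E\ln\|r'\|\ge\mathbb E\ln\|P'r\|^2=-\frac1{m-1},$$
because $\|P'r\|^2$ has the Beta$(m-1,1)$ distribution. This implies (11).

Suppose next that $g$ is random. Let $\Pi$ be the orthogonal projection of $V$ onto the complement of a two-dimensional subspace containing $r$ and $v$. Replacing $g$ by $\omega g$, with $|\omega|=1$, changes $\|P'r+\zeta\|^2$ into
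$$\|P'r+\omega(I-\Pi)\zeta\|^2+|v^{\mathsf H}r|^2\|\Pi\xi\|^2.$$
The logarithm of this expression is subharmonic in $\omega\in\mathbb C$, so its mean over the circle is at least its value at zero. That value is at least $\ln\|\Pi\xi\|^2$, since $\|P'r\|^2+|v^{\mathsf H}r|^2=1$ and $\|\Pi\xi\|\le1$. Thus
$$\mathbb E\ln\|r'\|\ge\ln\lambda+\mathbb E\ln\|\Pi\Theta g\|.$$

Let $s_1,\dots,s_{m-2}$ be the nonzero singular values of $\Pi\Theta$. By interlacing and $\|\Theta\|\le1$, their product is at least $|\det\Theta|$. In the corresponding singular basis, put $Q=\sum_{i\le m-2}|g_i|^2$. Concavity of the logarithm gives
$$\ln\|\Pi\Theta g\|^2\ge\ln Q+\sum_{i\le m-2}\frac{|g_i|^2}{Q}\ln s_i^2.$$
Each weight $|g_i|^2/Q$ has mean $1/(m-2)$. The variable $Q$ has the Beta$(m-2,2)$ distribution, so $\mathbb E\ln Q=-\frac1{m-2}-\frac1{m-1}$. This proves (11).

**Conclusion.** For $j<k\le d/2-1$ we have $d-j-2\ge k$. Summing (11) and using (10) gives
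$$\mathbb E\ln\|r_k\|\ge2k\ln\lambda-1.$$
The variable $X=-\ln((1-\lambda)\|r_k\|)$ is nonnegative, because $\|R_k\|\le1/(1-\lambda)$. By Markov's inequality, $X\le2\mathbb EX$ with probability at least $1/2$.

Finally, $P_ku=0$ and $C_ku=Uu$. Therefore $r_k=P_kR_k\big(b-(I-\lambda U)u\big)$, and so $\|b-(I-\lambda U)u\|\ge e^{-X}$. The lemma follows because $e^{-2}>1/8$. ∎

## B Proof of Lemma 4.1

A function with locally Lipschitz gradient belongs to $\mathcal F$ if, almost everywhere,
$$\mu_xI\preceq\nabla^2_{xx}F\preceq I,\qquad \mu_yI\preceq-\nabla^2_{yy}F\preceq I,\qquad \|\nabla^2_{xy}F\|\le\beta.$$
This follows by mollification. All Hessian statements below hold almost everywhere.

Fix a smooth nonincreasing function $\omega$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For a vector $w$, put
$$\theta_j(w)=\omega\big(j+T^{-1}\ln\|w\|\big).$$
Then $\theta_j=1$ for $\|w\|\le\rho^{j+1}$ and $\theta_j=0$ for $\|w\|\ge\rho^j$. Moreover, $\|\nabla\theta_j\|=O(1/(T\|w\|))$ and $\|\nabla^2\theta_j\|=O(1/(T\|w\|^2))$.

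Consequently, if $Q(0)=0$ and $\|\nabla Q\|\le a\|w\|$ on the ball of radius $\|w\|$, then
$$\nabla^2(\theta_jQ)(w)=\theta_j(w)\nabla^2Q(w)+O(a/T).\tag{12}$$
The remainder vanishes unless $\rho^{j+1}\le\|w\|\le\rho^j$.

Let $h_j(w)$ be the Huber function, equal to $\frac12\|w\|^2$ for $\|w\|\le\rho^j$ and to $\rho^j\|w\|-\frac12\rho^{2j}$ otherwise. Define
$$P_j(z)=\tfrac14\big(h_j(x)-h_j(y)\big),\qquad f_i(x)=E_i(x,0),\qquad g_i(y)=E_i(0,y),\qquad H_i=E_i-f_i-g_i,$$
$$D(z)=\theta_5(x)(f_1-f_0)(x)+\theta_5(y)(g_1-g_0)(y).$$
The glued function is
$$F=E_0+\theta_0P_2-\theta_2H_0+\theta_3D+\theta_6H_1-\theta_7P_9,$$
where the displayed cutoffs are evaluated at $z$.

For $\|z\|\ge1$, every displayed cutoff vanishes and $F=E_0$. For $\|z\|\le\rho^9$, all cutoffs equal one and $P_2=P_9$, so $F=E_1$. The statement about the oracle follows from the formula. It remains to bound the Hessian.

**Terms with no derivative on a cutoff.** Put $\pi=\theta_3(z)\theta_5(x)$, and note that $\theta_2\ge\pi\ge\theta_6$. These terms contribute to the $xx$ block the sum of
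$$(1-\theta_2)\nabla^2_{xx}E_0+(\theta_2-\pi)\nabla^2f_0+(\pi-\theta_6)\nabla^2f_1+\theta_6\nabla^2_{xx}E_1$$
and
$$\tfrac14\big(\theta_0\nabla^2h_2-\theta_7\nabla^2h_9\big).$$
The first matrix is a convex combination and lies between $2\mu_xI$ and $\frac12I$. The second lies between $0$ and $\frac14I$, and it equals $\frac14I$ on the shell
$$\Sigma=\{\rho^7\le\|z\|\le\rho^2\}.$$
The same bounds, with $\mu_y$, hold for the negative of the $yy$ block. The contribution to the $xy$ block is $(1-\theta_2)\nabla^2_{xy}E_0+\theta_6\nabla^2_{xy}E_1$, which has norm at most $\beta/2$.

**Remainders.** We have $\|\nabla P_j\|\le\rho^j$ and $\|\nabla H_i(z)\|\le\beta\|z\|$. Since $\|\nabla E_i(0)\|\le(1+\beta)\rho^9\le\rho^6$, we also have
$$\|\nabla(f_1-f_0)(x)\|\le\|x\|+2\rho^6,$$
and likewise for $g_1-g_0$. In particular, $\|\nabla D\|=O(\rho^5)$. Formula (12) now gives three kinds of remainders.

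1. The cutoffs multiplying $P_2$, $D$ and $P_9$ contribute $O(\rho)$.
2. The cutoffs multiplying $H_0$ and $H_1$ contribute $O(\beta/T)$, and only on $\Sigma$.
3. The cutoffs inside $D$ contribute $O(1/T)$, only on $\Sigma$ and only to the diagonal blocks.

For large $C_1$, the first kind is at most $\frac18n^{-2}\le\frac18\min\{\mu_x,\mu_y,\beta\}$. The other two together are at most $\frac18$ in the diagonal blocks and at most $\beta/4$ in the off-diagonal block. On $\Sigma$, the extra curvature $\frac14I$ absorbs their diagonal part. All three required Hessian bounds follow. ∎

## C Proof of Lemma 5.1

Write $\Delta_hG(z)=G(z+h)+G(z-h)-2G(z)$. We first show that
$$\|\Delta_hG(z)\|\le4\|h\|.\tag{13}$$
Fix $y$ and $v$, and put
$$D(x)=2F(x,y)-F(x,y+v)-F(x,y-v).$$
Concavity and smoothness in $y$ give $0\le D\le\|v\|^2$. Convexity and smoothness in $x$ give
$$D(x+u)\le D(x)+\langle\nabla D(x),u\rangle+\|u\|^2.$$
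Taking $u=-\nabla D(x)/2$ yields $\|\nabla D(x)\|\le2\|v\|$.

Since $\nabla_xF$ is $1$-Lipschitz in $x$, its second difference along $h=(u,v)$ is at most $2\|u\|+2\|v\|$. The same holds for $\nabla_yF$, and (13) follows.

Let $\bar G(z)=\mathbb E\,G(z+\sigma\xi)$, where $\xi$ is standard Gaussian in $\mathbb R^{2n}$ and $\sigma=\tau/(4\sqrt{2n})$. By symmetry and (13),
$$\|\bar G-G\|\le2\sigma\sqrt{2n}=\tau/2.$$
Gaussian differentiation and symmetry give
$$\partial_h^2\bar G(z)=\frac1{2\sigma^2}\,\mathbb E\big[\Delta_{\sigma\xi}G(z)\,(\langle\xi,h\rangle^2-\|h\|^2)\big].$$
By Cauchy–Schwarz, this vector has norm at most $4\sqrt n\|h\|^2/\sigma$. Since $\bar G$ also satisfies (13),
$$\|\Delta_h\bar G(z)\|\le4\|h\|\min\{1,\|h\|/t_0\},\qquad t_0=\sigma/\sqrt n.$$

Let $J$ be the Jacobian of $\bar G$. For a unit vector $u$, put $Q_t(z)=(\bar G(z+tu)-\bar G(z))/t$. Then $\|Q_{2t}(z)-Q_t(z)\|\le2\min\{1,t/t_0\}$. Summing over $t=R/2,R/4,\dots$ gives
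$$\|Q_R(z)-J(z)u\|\le2\log_2(R/t_0)+4.$$

For $\|z\|\le R$, the vector $R(Q_R(z)-Q_R(0))$ is the difference of two second differences centered at $(z+Ru)/2$. Both have steps of norm at most $R$, so $\|Q_R(z)-Q_R(0)\|\le8$. Therefore
$$\|J(z)-J(0)\|\le4\log_2(R/t_0)+16=\Lambda-1.$$

The symmetric part of $J(0)$ consists of the two diagonal blocks and has norm at most $1$. Let $S$ be its skew-symmetric part. Then $\|J(z)-S\|\le\Lambda$ on the ball. Integrating along a segment and using $\|\bar G-G\|\le\tau/2$ proves the lemma. ∎

## D Proof of Lemma 5.2

Assume without loss of generality that $\mu:=\mu_x\le\nu:=\mu_y\le1$, so that $\gamma=(\mu\nu)^{-1/2}$. Put $Z=e^T$. By the hypothesis on $T$, each of $n$, $1/\mu$, $T$ and any fixed absolute constant is at most $Z^{1/10}$.

Take $S$ and $\Lambda=O(T)$ from Lemma 5.1 with $R=Z^3$ and $\tau=Z^{-2}$. Set
$$\eta=\frac1{4\Lambda},\qquad m=\Big\lceil\frac3{\eta\nu}\Big\rceil\le Z^{3/10},\qquad \alpha=\sqrt{\mu/\nu}.$$

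The algorithm maintains a skew-symmetric estimate $B$ of the unknown matrix $S$. Initially, $B$ is the skew-symmetric part of the matrix with columns $G(e_i)-G(0)$. This costs $2n+1$ calls, and in the Frobenius norm
$$\|B-S\|_F^2\le2n(\Lambda+\tau)^2\le8n\Lambda^2.$$

For a center $\bar z=(\bar x,\bar y)$, define $H(z)=G(z)+\nu(x-\bar x,0)$. This operator is $\nu$-strongly monotone. Its zero $z^\circ$ satisfies
$$\|z^\circ-z^*\|\le\|H(z^*)\|/\nu=\|x^*-\bar x\|.$$

**Step 1: the quasi-Newton step.** Suppose $\|a\|,\|p\|,\|\bar x\|\le Z^2$. Query $p$, and then query the trial point
$$z=p+(I+\eta B)^{-1}(a-p-\eta H(p)).$$
Accept it if
$$\|G(z)-G(p)-B(z-p)\|\le2\Lambda\|z-p\|+\tau.$$
Otherwise, replace $B$ by its Frobenius projection onto the closed convex set
$$\{B'=-B'^\top:\ \|G(z)-G(p)-B'(z-p)\|\le\Lambda\|z-p\|+\tau\},$$
and compute a new trial point.

We check by induction that $\|B-S\|_F$ never increases and that all trial points lie in the ball of radius $R$. We have
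$$(I+\eta B)(z-z^*)=a-z^*-\eta\big[H(p)-B(p-z^*)\big].$$
By Lemma 5.1 and the bound on $\|B-S\|_F$, the bracket has norm $O(\sqrt n\Lambda Z^2)$. Skew symmetry gives $\|(I+\eta B)^{-1}\|\le1$. Hence $\|z\|=O(\sqrt nZ^2)\le R$.

It follows that $S$ belongs to the set onto which we project. A rejection moves $B$ by at least $\Lambda$, so it decreases $\|B-S\|_F^2$ by at least $\Lambda^2$. Thus the entire run has at most $8n$ rejections.

At an accepted point, $\eta H(z)+z-a=\eta[H(z)-H(p)-B(z-p)]$. Since $\eta(2\Lambda+1)\le1/\sqrt2$, we obtain
$$\|\eta H(z)+z-a\|^2\le\|z-p\|^2+2\eta^2\tau^2.\tag{14}$$

**Step 2: the inner loop.** Suppose $\|\bar z\|\le Z$. Put $z_0=\bar z$ and $H_k=H(z_k)$. For $k=0,\dots,m-1$, let $z_{k+1}$ be the point accepted in Step 1 for
$$a_k=\frac{z_0+kz_k}{k+1},\qquad p_k=a_k-\frac{\eta k}{k+1}H_k.$$
Write $d_k=z_k-z_0$ and $q=(a_k-z_{k+1})/\eta$. Then
$$k(d_{k+1}-d_k)=-d_{k+1}-(k+1)\eta q,\qquad (k+1)(d_{k+1}-d_k)=-d_k-(k+1)\eta q.$$
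Substitute these identities into $k(k+1)\langle H_{k+1}-H_k,d_{k+1}-d_k\rangle\ge0$. For $V_k=\frac{\eta k^2}2\|H_k\|^2+k\langle H_k,d_k\rangle$, this gives
$$V_{k+1}-V_k\le\frac{(k+1)^2}{2\eta}\Big(\|\eta H_{k+1}+z_{k+1}-a_k\|^2-\|z_{k+1}-p_k\|^2\Big)\le(k+1)^2\eta\tau^2,$$
where the last inequality is (14). Hence $V_k\le k^3\eta\tau^2$.

Monotonicity gives $\langle H_k,z_0-z_k\rangle\le\langle H_k,z_0-z^\circ\rangle$. By Cauchy–Schwarz and Young's inequality, for $k\ge1$,
$$\|H_k\|^2\le\frac4{\eta^2k^2}\min\{\|z_k-\bar z\|^2,\|z^\circ-\bar z\|^2\}+4k\tau^2.\tag{15}$$

Since $\|z^\circ-\bar z\|\le4Z$, inequality (15) gives $\eta\|H_k\|\le9Z$ and $\|z_k-z^\circ\|\le9Z/(\eta\nu)$. So $\|a_k\|,\|p_k\|\le Z^2$, which verifies the hypothesis of Step 1 inductively.

The loop returns $(x,y)=z_m$. Write $g=\nabla_xF(x,y)$ and $h=\nabla_yF(x,y)$. We have $4/(\eta m)^2\le\nu^2/2$. Expanding (15) with $k=m$ and dividing by $2\nu$ gives
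$$\langle g,x-\bar x\rangle+\frac{\|g\|^2+\|h\|^2}{2\nu}\le\frac\nu4\|y-\bar y\|^2+\delta,\qquad \delta=\frac{2m\tau^2}\nu.\tag{16}$$

**Step 3: the outer loop.** Let $(x_0,y_0)$ be the output of Step 2 with center $0$, and put $v_0=0$. Given $(x_k,y_k,v_k)$, define
$$h_k=\nabla_yF(x_k,y_k),\qquad w_k=y_k+h_k/\nu,\qquad u_k=F(x_k,y_k)+\frac{\|h_k\|^2}{2\nu}.$$
Run Step 2 with center
$$\bar x=\frac{x_k+\alpha v_k}{1+\alpha},\qquad \bar y=w_k.$$
With its output $(x,y)$ and gradients $g,h$, set
$$(x_{k+1},y_{k+1})=(x,y),\qquad v_{k+1}=\frac{v_k+\alpha x-\alpha g/\mu}{1+\alpha}.$$
The numbers $u_k$ are used only in the analysis.

Strong concavity gives $F(x_k,y')\le u_k-\frac\nu2\|y'-w_k\|^2$ for all $y'$. Write $F^*=F(z^*)$ and take $y'=y^*$. Since $F(x_k,y^*)\ge F^*+\frac\mu2\|x_k-x^*\|^2$,
$$\mathcal E_k:=u_k-F^*+\frac\mu2\|v_k-x^*\|^2\ \ge\ \frac\mu2\Big(\|(x_k,w_k)-z^*\|^2+\|v_k-x^*\|^2\Big).\tag{17}$$

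Strong convexity in $x$ and $F(x^*,y)\le F^*$ give
$$F(x,y)\le u_k-\frac\nu2\|y-w_k\|^2+\langle g,x-x_k\rangle,\tag{18}$$
$$F(x,y)\le F^*+\langle g,x-x^*\rangle-\frac\mu2\|x-x^*\|^2.\tag{19}$$

The point $v_{k+1}$ minimizes $\alpha\langle g,v\rangle+\frac{\alpha\mu}2\|v-x\|^2+\frac\mu2\|v-v_k\|^2$. Comparing with $v=x^*$ and applying Young's inequality, with $\alpha^2/\mu=1/\nu$, gives
$$\alpha\langle g,v_k-x^*\rangle-\frac{\alpha\mu}2\|x-x^*\|^2\le\frac\mu2\|v_k-x^*\|^2-\frac{(1+\alpha)\mu}2\|v_{k+1}-x^*\|^2+\frac{\|g\|^2}{2\nu}.$$
Add (18) and $\alpha$ times (19). Using this inequality, then (16) and $\alpha\le1$, we obtain
$$(1+\alpha)\mathcal E_{k+1}\le\mathcal E_k+(1+\alpha)\Big(\langle g,x-\bar x\rangle+\frac{\|g\|^2+\|h\|^2}{2\nu}\Big)-\frac\nu2\|y-w_k\|^2\le\mathcal E_k+2\delta.$$

For the initial call, $\|z^\circ\|\le2$, so (15) gives $\|H(x_0,y_0)\|\le2\nu$. It follows that $\|(x_0,y_0)\|\le4$ and $\|G(x_0,y_0)\|\le6\nu$. By (19), $\mathcal E_0\le30+18+\frac12\le49$. Since $2\delta/\alpha\le Z^{-3}$,
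$$\mathcal E_k\le49(1+\alpha)^{-k}+Z^{-3}.$$
By (17), every center has norm at most $1+10/\sqrt\mu\le Z$. This verifies the hypothesis of Step 2 inductively.

After $k=O(T/\alpha)$ outer iterations we have $\mathcal E_k\le2Z^{-3}$, and (17) gives $\|(x_k,w_k)-z^*\|\le Z^{-1}$. Each outer iteration uses $O(m)=O(T/\nu)$ calls apart from rejections. Including the initialization of $B$ and all rejections, the total is
$$O\Big(n+\frac{T^2}{\alpha\nu}\Big)=O(n+\gamma T^2).\qquad∎$$
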